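# One-Bit Protection Mechanisms with Near-Optimal Utility in Federated Learning via Ruzsa–Szemerédi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Protection mechanisms in federated learning pay for privacy with utility or with communication. To average $K$ bounded updates at privacy level $\epsilon$ against an untrusted server, randomization sends one bit per client and has squared error $1/(\epsilon^2K)$. Secure aggregation reaches the trusted-server rate $1/K+1/(\epsilon K)^2$, but sends about $\log K$ bits.

We show that one bit suffices to reach the trusted-server rate up to a factor $K^{o(1)}$. Privacy is information-theoretic and holds against a semi-honest server that colludes with no client. The mechanism uses correlated keys to route updates through a secret induced matching in a Ruzsa–Szemerédi graph. It takes one round if a public parameter is within $\epsilon$ of the mean. For arbitrary inputs, a private tuning algorithm attains the same rate with $O(\log\log K)$ broadcasts of a single number, and each client still sends one bit in total.

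For per-client Bayesian leakage, we also show that a $b$-fold message expansion gives relative utility loss $O(1/b)$ and leakage tending to zero as $K$ grows. Finally, for one-bit mechanisms that perfectly conceal who participates, we prove that optimizing the trade-off is equivalent to the Ruzsa–Szemerédi problem.

## 1 Introduction

Federated learning (FL) keeps raw data on the clients, but the updates they upload can reveal those data [4]. Updates are therefore randomized, masked, encrypted or compressed. Zhang, Kang, Fan, Chen and Yang [1] formulate the choice of protection as an optimization problem: minimize utility loss and efficiency reduction over all mechanisms, subject to a leakage budget against a semi-honest server. They then tune one parameter in each of four standard mechanisms. This leaves open whether the standard mechanisms are anywhere near the optimum of their problem.

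We study this question for averaging, with communication fixed at one bit per model parameter. The relevant budgets are small, since a total budget spread over $m$ parameters leaves about $1/\sqrt m$ of it for each. Table 1 compares the known mechanisms with ours.

**Table 1.** Order of the mean squared error for the population mean of $K$ values in $[-1,1]$, with an untrusted server and $\delta=K^{-O(1)}$.

| Protection mechanism | Bits per client | Squared error |
|---|---|---|
| Local randomization [6] | $1$ | $1/(\epsilon^2K)$ |
| Secret sampling with cancelling pads (Section 2.2) | $1$ | $1/(\epsilon K)$ |
| Secure aggregation with noise [7, 8] | $\Theta(\log K)$ | $1/K+1/(\epsilon K)^2$ |
| Theorem 5.1: one round, mean known within $\tau$ | $1$ | $K^{o(1)}\big(1/K+\tau/(\epsilon K)+1/(\epsilon K)^2\big)$ |
| Theorem 5.2: tuned, arbitrary inputs | $1$ | $K^{o(1)}\big(1/K+1/(\epsilon K)^2\big)$ |

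At $\epsilon=K^{-1/2}$, the two earlier one-bit mechanisms have errors of order $1$ and $K^{-1/2}$. The tuned mechanism has error $K^{-1+o(1)}$, and $K^{-1}$ is unavoidable even without privacy. Our contributions are as follows.

- We construct a one-bit protection mechanism from a recursively randomized induced matching (Theorem 5.1). It protects a client even from an attacker who knows all the other updates.
- We give an algorithm that tunes its protection parameter, with the leakage of tuning included in the budget (Theorem 5.2). The resulting error is optimal up to $K^{o(1)}$, even among mechanisms with a trusted server and unlimited communication.
- We show that a constant message expansion allows nearly lossless aggregation with vanishing per-client Bayesian leakage (Theorem 6.1).
- We prove converses for concealing mechanisms, a class containing both one-round constructions. In this class the loss $1/b$ has the right order (Theorem 7.1), and Ruzsa–Szemerédi graphs are necessary as well as sufficient (Theorem 7.2).

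## 2 Related Work

### 2.1 Privacy Measurements

Bayesian privacy [1, 2, 3] compares the attacker's prior and posterior about a client using the Jensen–Shannon divergence. Differential privacy [5] compares the attacker's views under neighboring inputs. We prove our main guarantee in the second form and deduce the first.

### 2.2 Protection Mechanisms

Our communication model is that of private simultaneous messages [15]. Pads that cancel in a sum go back to Chaum [14] and underlie secure aggregation [7]. Correlated additive noise also attains trusted-server accuracy [10, 11]. Its amplitude is of order at least $1/\epsilon$, so direct quantization takes about $\log(1/\epsilon)$ bits or more.

The best earlier information-theoretic one-bit rate we know comes from combining Chaum's pads with amplification by sampling [16]. In each group of $1/\epsilon$ clients, the parity of the messages is a noisy bit of one secret member. This yields $\epsilon K$ samples.

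### 2.3 Trade-off Between Privacy, Utility, and Efficiency

The no-free-lunch inequalities of [2, 3] bound weighted sums of these costs using distribution-dependent constants. They do not determine rates for averaging. Communication lower bounds are known for schemes built on secure aggregation [8], under exact security constraints [9], and for exact summation with leakage [13]. With a trusted server or shuffler, secret sampling of coordinates gives near-optimal trade-offs [12]. Computational assumptions also allow short online messages [28]. We use no shuffler and no computational assumption.

### 2.4 Induced Matchings

Our base graph is the construction of Ruzsa and Szemerédi [17] from Behrend's sets [18]. Section 6 adapts the nearly orthogonal directions of Fischer et al. [19] and Goel, Kapralov and Khanna [20]. Induced matchings have been used to avoid interference on shared channels [21, 22]. What is new here is to keep the matching secret and use it as the source of privacy, together with a recursion that makes the secrecy survive side information. The repeated re-centering in our tuning algorithm is a standard idea in private estimation [23].

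## 3 Preliminaries

### 3.1 Notations

Client $k\in[K]$ holds $x_k\in[-1,1]$, one coordinate of its clipped update, and $\bar x=\frac1K\sum_kx_k$. Divergences are in nats, and $C$ denotes absolute constants. We use the standard bounds

$$\tfrac12\mathrm{TV}(P,Q)^2\le \mathrm{JS}(P\|Q)\le\tfrac12\int\frac{(dP-dQ)^2}{dP+dQ}\le\tfrac12\chi^2(P\|Q).\tag{1}$$

A variable $Z$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. It then has mean zero and variance at most $\sigma^2$. A matching in a graph is *induced* if no other edge joins two vertices that it covers.

### 3.2 Threat Model

**Attacker's objective.** The attacker is the server, which wants to infer one client's input.

**Attacker's capability.** As in [1], it is semi-honest. It is computationally unbounded and colludes with no client.

**Attacker's knowledge.** It knows the mechanism, all public randomness and all messages. In Section 5 it may also know the inputs of all other clients.

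### 3.3 Protection Mechanisms

A setup phase, independent of the inputs, produces a public string $V$ and correlated secret keys. A dealer can run it, or the clients can derive it from a random string unknown to the server. Client $k$ sends a message $Y_k$ computed from $x_k$, its key, $V$ and private coins. The server's *view* is $(V,Y_1,\dots,Y_K)$.

## 4 A Framework of Protection by Secret Matchings

### 4.1 Privacy Leakage, Utility Loss and Efficiency

We measure efficiency by message length and utility loss by squared error. The Bayesian leakage of client $k$ and of the system are

$$\epsilon_{p,k}=\big(\mathbb E\,\mathrm{JS}(P_{x_k\mid\mathrm{view}}\,\|\,P_{x_k})\big)^{1/2},\qquad \epsilon_p=\Big(\frac1K\sum_k\epsilon_{p,k}^2\Big)^{1/2}.$$

If the attacker has side information, both beliefs are conditioned on it. Zhang et al. [1] average the posterior before taking the divergence, which by convexity can only give a smaller value.

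Two laws are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A mechanism is *$(\epsilon,\delta)$-private on $\mathcal X$* if, for every $x\in\mathcal X$ and every $k$, any two replacements of $x_k$ give $(\epsilon,\delta)$-close views. For $\mathcal X=[-1,1]^K$ this is differential privacy of the entire view.

**Lemma 4.1.** *Let a mechanism be $(\epsilon,\delta)$-private on $\mathcal X$ with $\epsilon\le1$, and let the prior give $\mathcal X$ probability at least $1-\delta$. Then $\epsilon_{p,k}\le2\epsilon+2\sqrt\delta$ against an attacker who knows all other inputs. If the inputs are independent, the same bound holds without side information.*

### 4.2 The Routing Mechanism

Fix a public bipartite graph between *senders* and *tests*, and a finite abelian group $\mathcal A$. Sender $k$ holds $s_k\in\mathcal A$.

1. The setup draws a secret induced matching $\mathcal M$ and independent uniform pads $U_k\in\mathcal A$. Sender $k$ receives $U_k$ and a flag saying whether it is matched.
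2. For a matched test $c$, the setup publishes $V_c=\sum_{k\sim c}U_k$. For an unmatched test it publishes a fresh uniform $V_c$.
3. A matched sender sends $Y_k=U_k+s_k$. An unmatched sender sends $Y_k=U_k$.
4. The server computes $Z_c=\sum_{k\sim c}Y_k-V_c$ for every test.

**Lemma 4.2.** *The pair $(V,Y)$ is in bijection with $(Z,Y)$, and $Y$ is uniform and independent of $(s,\mathcal M,Z)$. Given $(s,\mathcal M)$, we have $Z_c=s_k$ for each $(k,c)\in\mathcal M$, and the remaining $Z_c$ are independent and uniform.*

The server thus receives some of the symbols, in secret positions and mixed with noise. Each sender transmits one symbol, however many tests it belongs to.

## 5 A One-Bit Mechanism and an Algorithm for Tuning It

### 5.1 The Mechanism

By Behrend's theorem [18], for $N\ge4$ there is a set $\mathcal B\subseteq\{1,\dots,\lfloor N/4\rfloor\}$ of size $r\ge Ne^{-C\sqrt{\ln N}}$ with no nontrivial three-term arithmetic progression. Let $H$ be the bipartite graph on two copies of $\mathbb Z_N$ formed by the matchings

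$$M_i=\{(i+\beta,\ i+2\beta):\beta\in\mathcal B\},\qquad i\in\mathbb Z_N .$$

A single secret index $i$ is too little to hide many informative symbols, because an informed attacker could try every $i$. We therefore nest the construction. Let $H_j$ join a *position* $v\in\mathbb Z_N^j$ to a test $c\in\mathbb Z_N^j$ when they are adjacent in $H$ in every coordinate. Let $\mathcal M_0$ be the single edge of $H_0$. To draw $\mathcal M_{j+1}$, choose $i$ uniformly. For each $(v,c)\in M_i$, draw an **independent** copy of $\mathcal M_j$ and prefix its edges by $(v,c)$.

Given $\epsilon,\delta$ and a radius $\tau$, set

$$p=2\ln\frac{3K}{\delta},\qquad T=\max\Big\{1,\ \min\Big\{\frac1{\tau^2},\frac{\epsilon^2K^2}4,\frac K2\Big\}\Big\},\qquad h=\lceil(\ln T)^{1/3}\rceil,\qquad N=\lfloor T^{1/h}\rfloor .$$

Fix an absolute constant $T_0>1$ such that $N\ge4$ whenever $T\ge T_0$. For $T<T_0$, use $h=0$ and $N=r=1$ instead. Finally, set

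$$g=\Big\lceil\frac1{\epsilon N^{h/2}}\Big\rceil,\qquad\theta=\frac1{100\,p\sqrt r},\qquad J=\Big\lfloor\frac K{gN^h}\Big\rfloor .$$

**Algorithm 1: One-Bit Aggregation with Protection Parameter $\gamma\in[-1,1]$**

1. Form $J$ blocks, each a copy of $H_h$ with $g$ seats at every position. A seat is adjacent to the same tests as its position. Fill the seats using a public uniformly random ordering of the clients.
2. In each block, independently draw a secret $\mathcal M_h$. At each matched position, match one secret uniformly random seat.
3. Client $k$ draws $W_k\in\{\pm1\}$ with mean $(x_k-\gamma)/2$, and then $s_k\in\{\pm1\}$ with mean $\theta W_k$.
4. Run the routing mechanism over the multiplicative group $\{\pm1\}$.
5. Return $\hat x=\gamma+\frac{2}{\theta Jr^h}\sum_cZ_c$.

**Theorem 5.1 (One round).** *Let $K\ge2$, $\epsilon\in[2/K,1]$, $\delta\in(0,1)$ and $\tau>0$. In Algorithm 1, every client holds a two-bit key and sends one bit. The algorithm is $(\epsilon,\delta)$-private on $\{x:|\bar x-\gamma|\le\tau\}$. For every $x\in[-1,1]^K$, the error $\hat x-\bar x$ is $\sigma^2$-sub-Gaussian with*

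$$\sigma^2=\Lambda\Big(\frac1K+\frac{\tau}{\epsilon K}+\frac1{\epsilon^2K^2}\Big),\qquad \Lambda=e^{C(\ln K)^{2/3}}\ln^2\frac{3K}\delta .$$

The proof is in Appendix B. The condition on $x$ concerns only its mean, and individual updates may lie anywhere in $[-1,1]$.

The idea is to bound the $\chi^2$-divergence between the tests and pure noise. One level of the recursion combines $r$ sub-blocks, which multiplies the client-specific part of this divergence by about $r$. Hiding the index $i$ then divides that part by $N$, because distinct induced matchings overlap in a very restricted way. Since $r\le N/4$, this part does not grow. Only the contribution of the common mean accumulates.

### 5.2 Tuning the Protection Parameter

The parameter $\gamma$ should be close to the unknown mean. As noted in [1], searching for a parameter can itself leak information, so we include the search in the protocol. Put

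$$R=\lceil\log_2\log_2K\rceil,\qquad K'=\lfloor K/R\rfloor,\qquad E=\frac1{\sqrt{K'}}+\frac1{\epsilon K'},\qquad F=36\,p\Lambda E .$$

**Algorithm 2: Private Tuning**

1. If $F\ge1$, return $0$. Otherwise choose $R$ disjoint cohorts of size $K'$ publicly and uniformly at random, and set $\gamma_1=0$, $\tau_1=1$.
2. For $j=1,\dots,R$, broadcast $\gamma_j$ and run Algorithm 1 on cohort $j$ with $(\gamma_j,\tau_j,\epsilon,\delta)$. Let $\gamma_{j+1}$ be its output clipped to $[-1,1]$, and let $\tau_{j+1}=\sqrt{F\tau_j}$.
3. Return $\gamma_{R+1}$.

The keys do not depend on the $\gamma_j$, so all of them can be issued in advance.

**Theorem 5.2 (Arbitrary inputs).** *Let $K\ge4$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. In Algorithm 2 each client sends at most one bit, and the server's entire view is $(\epsilon,2\delta)$-differentially private. For every $x\in[-1,1]^K$,*

$$\mathbb E(\gamma_{R+1}-\bar x)^2\le e^{C(\ln K)^{2/3}}\ln^6\frac{3K}{\delta}\cdot\Big(\frac1K+\frac1{\epsilon^2K^2}\Big).$$

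The proof is in Appendix C.

**Remark.** For i.i.d. inputs and $\delta=o(1/K)$, every $(\epsilon,\delta)$-private estimator of the population mean has worst-case squared error $\Omega(\min\{1,1/K+1/(\epsilon K)^2\})$, even with a trusted server [24]. Theorem 5.2 therefore determines the optimal exponent for one-bit messages when $\delta$ is polynomially small.

**Remark.** For $m$ model parameters, run independent copies with $\epsilon/(C\sqrt{m\ln(2/\delta)})$ and $\delta/(4m)$. Advanced composition [27] gives $(\epsilon,\delta)$-privacy with one bit per parameter. The error per parameter is $1/K+m/(\epsilon K)^2$, up to a factor $K^{o(1)}\mathrm{polylog}(m/\delta)$.

## 6 Application to Nearly Lossless Aggregation

Under per-client Bayesian leakage, the loss factor can be removed almost entirely. Suppose the updates are quantized to indices $x_k$ that are independent and uniform on a finite set $\mathcal A$, as with an equiprobable quantizer for a known common prior. Let $\varphi:\mathcal A\to\mathbb R^m$ be a nonzero codebook with mean zero. Without protection, each client sends one symbol and the server computes $S=\sum_k\varphi(x_k)$. The *relative utility loss* of an estimate $\hat S$ is

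$$\eta=\mathbb E\|\hat S-S\|^2\big/\,\mathbb E\|S\|^2 .$$

**Theorem 6.1.** *For every integer $b\ge2$ there is $c_b>0$ such that, for all sufficiently large $K$, a one-round mechanism with $b$ symbols per client satisfies*

$$\eta\le\frac5b,\qquad \epsilon_{p,k}\le\sqrt{|\mathcal A|}\;K^{-c_b/\ln\ln K}\quad\text{for every }k .$$

The proof is in Appendix D. Bounded additive masks must be lengthened to reduce leakage. Here the message length stays fixed while the leakage tends to zero. Unlike the guarantees of Section 5, this one assumes the stated prior and no side information.

## 7 Limits of the Trade-off

In this section the $x_k$ are independent uniform signs, $S=\sum_kx_k$, and $\eta$ is the relative loss of the best estimate. Messages lie in $\mathbb F_2^b$, and $V$ is discrete.

Once all keys and coins are fixed, let $w_k\in\mathbb F_2^b$ be the difference between the two messages that client $k$ could send. We call a mechanism *concealing* if the view is independent of $w=(w_1,\dots,w_K)$. For $b=1$, this says that the server learns nothing about which messages depend on their senders' inputs. The keys and the decoder are otherwise arbitrary.

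By Lemma 4.2, the mechanism of Theorem 6.1 is concealing. So is Algorithm 1 at $\gamma=0$, when step 3 is implemented by keeping $x_k$ with probability $\theta/2$ and using a fresh sign otherwise.

**Theorem 7.1.**

*(a) Every one-round $b$-bit mechanism with $\eta=0$ has $\epsilon_p\ge2^{-b}/3$.*

*(b) Every concealing one-round $b$-bit mechanism with $\eta\le1/(100b)$ has $\epsilon_p\ge1/(17\sqrt b)$.*

Thus concealing mechanisms have a threshold at $\eta b=\Theta(1)$. Above it the leakage can vanish as $K$ grows, and below it the leakage cannot.

Call a bipartite graph with $K$ vertices on each side a *$(t,a)$-graph* if its edges split into $t$ induced matchings of average size at least $aK$.

**Theorem 7.2.**

*(a) A $(t,a)$-graph yields a concealing one-round one-bit mechanism with $\eta\le1-a^2$ and $\epsilon_p\le t^{-1/2}$.*

*(b) A concealing one-round one-b mechanism with $b=1$ and $\eta=1-\rho^2<1$ yields a $(t,a)$-graph with $t=\lceil\rho^2/(64\epsilon_p^2)\rceil$ and $a=\rho^4/544$.*

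Both theorems are proved in Appendix E.

The Ruzsa–Szemerédi theorem [17] implies that $t=o(K)$ for each fixed $a>0$. An unbiased estimate of $\bar x$ with variance $O(1/K)$ has $\rho=\Omega(1)$. It therefore forces $\epsilon_p\sqrt K\to\infty$ in any concealing one-bit mechanism. In contrast, Theorem 5.1 and Lemma 4.1 give $\epsilon_p=O(K^{-1/2})$ with variance $K^{-1+o(1)}$. Within this class, the price of using one bit is subpolynomial but unbounded.

## 8 Discussion

The results are asymptotic, and the constants are far too large for deployment. We do not handle dropouts, or collusion between the server and clients in the target's block.

Theorem 5.2 uses broadcasts. If the server could relay ciphertexts to a client holding all the pads, short messages would be easy to achieve. Our clients hold two-bit keys and receive only the current estimate.

Two questions remain open. We do not know whether the term $\tau/(\epsilon K)$ is necessary for one-round mechanisms. We also do not know whether Theorems 7.1(b) and 7.2(b) hold without the concealing assumption.

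## 9 Conclusion

For one-bit averaging, the optimum of the problem posed in [1] can be polynomially better than randomization or secret sampling with any choice of parameters. Secret induced matchings, combined with private tuning of one number, attain the trusted-server exponent. For concealing one-bit mechanisms, the finer trade-off is an extremal problem about graphs.

## A Analysis for Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $f,f'$ be densities of $(\epsilon,\delta)$-close laws. Then

$$|f-f'|\le(e^\epsilon-1)\min(f,f')+\Delta,\qquad \Delta=(f-e^\epsilon f')_++(f'-e^\epsilon f)_+ .$$

Here $\Delta\le f+f'$ and $\int\Delta\le2\delta$. By (1), the JS divergence is at most $\frac12((e^\epsilon-1)^2+4\delta)\le2\epsilon^2+2\delta$.

Condition on the other inputs. The expected divergence between posterior and prior equals the JS divergence between the joint law of $(x_k,\mathrm{view})$ and the product of its marginals. This in turn equals $\mathbb E_{x_k}\mathrm{JS}(P_{\mathrm{view}\mid x_k}\|P_{\mathrm{view}})$. By convexity it is at most $2\epsilon^2+2\delta$ whenever the other inputs extend to a point of $\mathcal X$. The remaining case contributes at most $\delta$.

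For independent inputs, discarding the side information can only decrease the joint-versus-product divergence. ∎

*Proof of Lemma 4.2.* Given $Y$, the vectors $V$ and $Z$ determine each other. Fix $(s,\mathcal M)$. The vector $Y$ is a translate of $U$, so it is uniform. Since $\mathcal M$ is induced, a matched test has exactly one matched neighbor, and $Z_c$ is that neighbor's symbol. Every other $Z_c$ contains its own fresh uniform $V_c$. ∎

## B Analysis for Theorem 5.1

### B.1 The Matchings

Two vertices $v,c$ are adjacent in $H$ exactly when $c-v\in\mathcal B$. An edge determines $\beta$ and then $i$, so the $M_i$ are edge-disjoint.

If $i+\beta$ is adjacent to $i+2\beta'$, then $2\beta'\equiv\beta+\beta''\pmod N$ for some $\beta''\in\mathcal B$. Both sides lie in $[2,N/2]$, so they are equal as integers, which forces $\beta=\beta'$. Hence each $M_i$ is induced.

By induction, $\mathcal M_j$ is an induced matching of size $r^j$ in $H_j$. Indeed, an adjacent covered position and covered test must have their first coordinates on the same edge of $M_i$, so they belong to the same copy of $\mathcal M_{j-1}$. Choosing one seat per matched position keeps the matching induced.

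The law of $\mathcal M_h$ is invariant under translating all positions and tests by the same element of $\mathbb Z_N^h$.

Finally, $gN^h\le N^h+N^{h/2}/\epsilon\le K$. Therefore $J\ge1$ and $JN^h\ge K/(2g)$.

### B.2 The Second Moment

Fix a block, and let $u_v$ be the average of the $g$ bits $W_k$ seated at position $v$. By Lemma 4.2, the density of the block's tests with respect to uniform signs is

$$L_h(u,z)=\mathbb E_{\mathcal M_h}\prod_{(v,c)\in\mathcal M_h}(1+\theta u_vz_c).$$

This is a multilinear polynomial, and we shall evaluate it at arbitrary real arguments. Write $u^v$ and $z^c$ for the subarrays with first coordinate $v$ and $c$. Then

$$L_{j+1}(u,z)=\frac1N\sum_i\prod_{(v,c)\in M_i}L_j(u^v,z^c).\tag{2}$$

Let $\Phi(s)=\mathbb EL_h^2$ when all variables are independent, each $u_v$ has mean $\mu$ and variance $s$, and each $z_c$ has mean $0$ and variance $p$.

**Lemma B.1.** *If $\mu^2N^h\le25p$, then $\Phi(8p)\le1+64p^2\theta^2$.*

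*Proof.* Put $A_j=\mathbb EL_j^2$ and $B_j=\mathbb E_z(\mathbb E_uL_j)^2$. For every $u$ we have $\mathbb E_zL_j=1$, so $B_j\ge1$. The initial values are

$$B_0=1+p\theta^2\mu^2,\qquad A_0=B_0+8p^2\theta^2 .$$

Averaging (2) over $u$ and using convexity gives $B_{j+1}\le B_j^r$. Hence, for $j\le h$,

$$B_j\le q_j:=B_0^{r^j}\le e^{25p^2\theta^2}\le1+50p^2\theta^2\le2 .$$

Now square (2). Each of the $N$ terms with $i=i'$ has expectation $A_j^r$.

For $i\ne i'$, first integrate $z^c$ for every $c$ covered by only one of the two matchings. Each such factor becomes $1$. A remaining $c$ has a partner $v(c)$ in $M_i$ and a partner $v'(c)$ in $M_{i'}$, and these differ by edge-disjointness. Since $v'(c)$ is adjacent to $c$ and $M_i$ is induced, $v'(c)$ is not covered by $M_i$ at all. Thus all the partners are distinct. The expectation factors over $c$, and each factor equals $B_j$. Therefore

$$A_{j+1}\le\frac1NA_j^r+\Big(1-\frac1N\Big)q_{j+1}.$$

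Let $d_j=(A_j-q_j)_+$. If $rd_j\le1$, then

$$d_{j+1}\le\frac{(q_j+d_j)^r-q_j^r}N\le\frac{2(e^{rd_j}-1)}N\le\frac{4r}Nd_j\le d_j .$$

Since $rd_0=8rp^2\theta^2\le1$, induction gives $A_h\le q_h+d_0\le1+58p^2\theta^2$. ∎

### B.3 Higher Moments

Fix a position $v_*$ and write

$$L_h=L^\circ+(u_{v_*}-\mu)D,$$

where $L^\circ$ and $D$ do not involve $u_{v_*}$.

**Lemma B.2.** *Suppose $\mu^2N^h\le25p$. Let the $u_v\in[-1,1]$, $v\neq v_*$, be independent with mean $\mu$, and let $z$ be an independent vector of uniform signs. Then*

$$\|L^\circ-1\|_p\le0.08,\qquad\|D\|_p\le0.04\,N^{-h/2}.$$

*Proof.* For a multilinear $f$, the function $|f|^p$ is convex in each variable. Each $u_v-\mu$ has mean zero and lies in $[-2,2]$. Replacing these variables one at a time by independent uniform elements of $\{\pm2\}$ therefore cannot decrease $\|f\|_p$.

Bonami's hypercontractive inequality [25] states that $\|f\|_p^2\le\sum_I(p-1)^{|I|}\hat f(I)^2$ for functions of uniform signs and $p\ge2$. Hence $\|f\|_p$ is at most the $L^2$ norm of $f$ computed with $\mathrm{Var}\,u_v=4p$ and $\mathrm{Var}\,z_c=p$.

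Expand $L_h$ in the orthogonal monomials in $u_v-\mu$ and $z_c$. This gives $\Phi(s)=\sum_I a_Is^{|I|}$, where $I$ ranges over sets of positions and $a_I\ge0$. The constant term of $L_h$ is $1$, so

$$\|L^\circ-1\|_p^2\le\Phi(4p)-1\le64p^2\theta^2 .$$

By translation invariance and the convexity of $\Phi$,

$$\|D\|_p^2\le\sum_{I\ni v_*}a_I(4p)^{|I|-1}=\frac{\Phi'(4p)}{N^h}\le\frac{\Phi(8p)-\Phi(4p)}{4pN^h}\le\frac{16p^2\theta^2}{N^h}.$$

Both claims follow from $p\theta\le1/100$. ∎

### B.4 Privacy

Fix $x$ with $|\bar x-\gamma|\le\tau$, and fix a client $k$. Let $\mu$ be the empirical mean of the other $K-1$ bits $W_j$. Its expectation has absolute value at most $\tau+2/K$. By Hoeffding's inequality, except with probability $2e^{-p}$,

$$|\mu|\le\tau+\frac2K+2\sqrt{p/K}.$$

This implies $\mu^2N^h\le25p$. For $h\ge1$, use $N^h\le\min\{\tau^{-2},K/2\}$. For $h=0$, use $|\mu|\le1$. Condition on any such values of the other bits.

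We compare the views under $W_k=+1$ and $W_k=-1$. Fix the place of $k$ in the public ordering. If $k$ is not seated, the two laws coincide. Otherwise, let $v_*$ be its position. Given the ordering, only the tests in its block depend on $W_k$. Their two densities $L^\pm$ satisfy

$$L^+-L^-=2D/g,\qquad|L^\pm-1|\le|L^\circ-1|+2|D| .$$

Let $\mathcal E$ be the event that $|L^\circ-1|>0.22$ or $|D|>0.11N^{-h/2}$. Outside $\mathcal E$, both densities exceed $1/2$, so

$$|\ln(L^+/L^-)|\le\frac{0.44}{gN^{h/2}}\le\epsilon .$$

To bound the probability of $\mathcal E$, first suppose the other bits, listed in seating order, were i.i.d. with mean $\mu$. If $z$ is uniform, Lemma B.2 and Markov's inequality give $\Pr(\mathcal E)\le2e^{-p}$. Also $\|L^\pm\|_2\le1.16$. By Cauchy–Schwarz, $\Pr(\mathcal E)\le2e^{-p/2}$ when $z$ has density $L^\pm$.

The true sequence is a uniform permutation of the fixed bits. It is distributed as the i.i.d. sequence conditioned on having empirical mean exactly $\mu$. That value is the mode of a binomial distribution with $K$ possible values, so it has probability at least $1/K$. The true probability of $\mathcal E$ is therefore at most $2Ke^{-p/2}$ under either value of $W_k$.

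Thus the two views are $(\epsilon,2Ke^{-p/2})$-close. Every value of $x_k$ produces a mixture of these two laws, and any two such mixtures are close with the same parameters. Averaging over the other bits adds $2e^{-p}$ to the second parameter. The total is at most $3Ke^{-p/2}=\delta$.

### B.5 Utility

The matched clients form a uniformly random subset of size $n=Jr^h$. By Hoeffding's inequality for sampling without replacement [26], their mean minus $\bar x$ is $(1/n)$-sub-Gaussian.

Given the seating and the matching, the $JN^h$ tests are independent signs, and $\hat x$ has conditional expectation equal to the mean of the matched clients. So $\hat x-\bar x$ is sub-Gaussian with parameter

$$\frac{4JN^h}{\theta^2n^2}+\frac1n\le\frac{5(N/r)^{2h}}{\theta^2JN^h}\le10^5p^2\,r\,(N/r)^{2h}\,\frac gK .$$

We have $r\le N\le e^{(\ln T)^{2/3}}$ and $(N/r)^{2h}\le e^{Ch\sqrt{\ln N}}\le e^{C(\ln T)^{2/3}}$. Moreover $N^h\ge T/(2^hT_0)$, so

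$$g\le1+\frac{C2^{h/2}}{\epsilon}\Big(\tau+\frac1{\epsilon K}+\frac1{\sqrt K}\Big)\le C2^{h/2}\Big(1+\frac\tau\epsilon+\frac1{\epsilon^2K}\Big).$$

Substituting these bounds proves the theorem. ∎

## C Analysis for Theorem 5.2

If $F\ge1$, nothing is sent and the squared error is at most $1\le F^2$.

Suppose $F<1$. Then $\epsilon K'\ge2$, and $\tau_j=F^{1-2^{1-j}}\ge F\ge E$. By Theorem 5.1, conditionally on the past, the error in round $j$ relative to the cohort mean is sub-Gaussian with parameter

$$\Lambda(E^2+\tau_jE)\le\sigma_j^2:=2\Lambda\tau_jE .$$

This holds whether or not the privacy condition of that round is met.

Except with probability $4Re^{-p}\le\delta/K$, every round's error is at most $\sqrt{2p}\,\sigma_j$, and every cohort mean is within $\sqrt{2p/K'}$ of $\bar x$. On this event, the distance from $\gamma_{j+1}$ to $\bar x$, and to every cohort mean, is at most

$$\sqrt{2p}\,\big(\sigma_j+2/\sqrt{K'}\big)\le3\sqrt{2p}\,\sigma_j=\sqrt{F\tau_j}=\tau_{j+1}.$$

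Hence the privacy condition of Theorem 5.1 holds in every round, the first being automatic.

Fix a client and condition on the cohorts. Rounds before its own do not depend on its input. Its own round is $(\epsilon,\delta)$-private whenever the condition holds. Later rounds are post-processing once the other inputs are fixed. Averaging over the cohorts and the earlier rounds gives $(\epsilon,2\delta)$-privacy.

Since $F\ge K^{-1/2}$, we have $\tau_{R+1}=F\cdot F^{-2^{-R}}\le2F$. The mean squared error is therefore at most $4F^2+4/K\le8F^2$. Substituting the definition of $F$ finishes the proof. ∎

## D Analysis for Theorem 6.1

Identify $\mathcal A$ with a cyclic group. Let $d$ be the largest multiple of $b$ with $(b-1)(bd)^d\le\sqrt K$, so that $d=\Theta(\ln K/\ln\ln K)$. Let $\Gamma=\mathbb Z_{bd}^d$ and $t=\lfloor e^{d/(4b^4)}\rfloor$.

Two random sign vectors have inner product exceeding $d/b^2$ in absolute value with probability at most $2e^{-d/(2b^4)}$. By a union bound, there are $\omega_1,\dots,\omega_t\in\{\pm1\}^d$ with $|\langle\omega_i,\omega_j\rangle|\le d/b^2$ for $i\neq j$. For $a\in\mathbb Z_b$, define

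$$I_a=\{ad,\dots,ad+d-d/b-1\}\subset\mathbb Z_{bd}.$$

**Construction.** Split the clients into groups indexed by $\Gamma\times[b-1]$, ignoring fewer than $\sqrt K$ leftover clients. Groups use independent keys.

Client $(v,s)$ acts as the $b$ senders $(v,s,a)$, $a\in\mathbb Z_b$, each holding its input. The tests are $\Gamma\times\mathbb Z_b$. The graph is the union of

$$M_i=\big\{\big((v,s,a),\ (v+s\omega_i,a)\big):\langle v,\omega_i\rangle\in I_a\big\},\qquad i\in[t].$$

Adding $s\omega_i$ adds $sd$ to $\langle v,\omega_i\rangle$. So $M_i$ is a matching, and it covers exactly the tests $(u,a)$ with $\langle u,\omega_i\rangle\in I_{a'}$ for some $a'\ne a$.

Suppose a sender $(v,s,a)$ covered by $M_i$ is joined to $(u,a)$ by $M_j$, with $j\ne i$. Then $\langle u,\omega_i\rangle$ is within $(b-1)d/b^2<d/b$ of $I_a$. It lies in no other $I_{a'}$, so $(u,a)$ is not covered by $M_i$. Thus $M_i$ is induced.

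Run the routing mechanism with a uniform secret $i$, and return $\hat S=\sum_c\varphi(Z_c)$.

**Utility.** The inner product $\langle v,\omega_i\rangle$ is equidistributed over $v\in\Gamma$. Hence a fraction $1-1/b$ of the clients is matched, each exactly once. A group has $(b-1)|\Gamma|/b$ unmatched clients and $(2b-1)|\Gamma|/b$ unmatched tests. Their contributions to $\hat S-S$ are independent with mean zero. For large $K$, therefore,

$$\eta\le\frac{3b-2}{b(b-1)}+\frac1{\sqrt K}\le\frac5b .$$

**Privacy.** Given $i$, distinct matched tests display the inputs of distinct clients. All the $Z_c$ are thus independent and uniform, and $i$ is independent of the view.

The posterior of $x_k$ is consequently an average of $t$ distributions. The $i$th is a point mass at the value of the test matched to $k$ in $M_i$, or is uniform if there is no such test. These tests are distinct for distinct $i$, because $s\omega_i\ne s\omega_j$ in $\Gamma$. The cross terms in the $\chi^2$-divergence therefore have mean zero, and

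$$\mathbb E\,\chi^2(P_{x_k\mid\mathrm{view}}\|P_{x_k})\le(|\mathcal A|-1)/t .\tag{3}$$

The theorem follows from (1). ∎

## E Analysis for Theorems 7.1 and 7.2

Let $\psi_k=\mathbb E[x_k\mid\mathrm{view}]$, $G=\sum_k\psi_k$ and $\lambda^2=\frac1K\sum_k\mathbb E\psi_k^2$. Then $\mathbb EG^2=(1-\eta)K$. By (1), $\lambda^2\le8\epsilon_p^2$.

### E.1 Proof of Theorem 7.1(a)

Extend an exact decoder arbitrarily to all message vectors. Given a view, list the distinct values that the decoder takes as the $k$th message varies. Let $\kappa\in\{0,\dots,2^b-1\}$ be the rank of the observed value in this list.

Fix the keys, the coins and the other inputs. Changing $x_k$ from $-1$ to $+1$ preserves the list and increases the decoded value, so it increases $\kappa$ by at least one. Hence

$$\tfrac12\le\mathbb E[x_k(\kappa-2^{b-1})]\le2^{b-1}\,\mathbb E|\psi_k| .$$

This gives $\lambda\ge2^{-b}$, and the claim follows. ∎

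### E.2 Fourier Structure of Concealing Mechanisms

Let $\phi_{w,k}=\mathbb E[x_k\mid w,\mathrm{view}]$ and $G_w=\sum_k\phi_{w,k}$. Norms below are in $L^2$ of the law of the view. Since $w$ is independent of the view,

$$\psi_k=\mathbb E_w\phi_{w,k},\qquad\|\phi_{w,k}\|\le1,\qquad\mathbb E_w\|G_w-G\|^2=\mathbb E_w\|G_w\|^2-\|G\|^2\le\eta K .\tag{4}$$

Let $P$ be the probability mass function of the view. For a function $f$ of the view, let $\hat f$ be the unitary Fourier transform of $\sqrt P f$ in the message variables. A frequency $\xi$ consists of $(\xi_1,\dots,\xi_K)\in(\mathbb F_2^b)^K$ together with a value of $V$. The map $f\mapsto\hat f$ is an isometry.

Say that $\xi$ *isolates $k$ under $w$* if $k$ is the only index with $\langle\xi_k,w_k\rangle=1$.

Given $w$, flipping $x_j$ preserves probabilities and adds $w_j$ to the $j$th message. This translation therefore preserves $P$. It preserves $\phi_{w,k}$ if $j\ne k$, and negates it if $j=k$. Consequently $\hat\phi_{w,k}$ is supported on the frequencies that isolate $k$ under $w$.

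Let $\Pi_{w,k}$ be the restriction to those frequencies. For fixed $w$, these projections are mutually orthogonal, and $\Pi_{w,k}\hat G_w=\hat\phi_{w,k}$. Write $\pi_k(\xi)=\Pr_w(\xi\text{ isolates }k)$, so that $\sum_k\pi_k(\xi)\le1$.

### E.3 Proof of Theorem 7.1(b)

Give $\xi$ the weight $\hat G(\xi)^2/K$. The total weight is $1-\eta$. Put

$$\chi=\frac1K\sum_\xi\hat G(\xi)^2\sum_k\pi_k(\xi)^2 .$$

Draw independent copies $w^1,\dots,w^{8b}$ of $w$. Let $\mathcal T$ be the set of $k$ for which $w_k^1$ lies outside the span of $w_k^2,\dots,w_k^{8b}$. Among $8b$ vectors in $\mathbb F_2^b$, at most $b$ lie outside the span of the others. By exchangeability, $\mathbb E|\mathcal T|\le K/8$.

If $\xi$ isolates some $k\notin\mathcal T$ under $w^1$, then $\langle\xi_k,w_k^j\rangle=1$ for some $j>1$. Thus every frequency falls into at least one of three cases.

- It isolates no client under some $w^j$. By (4), the expected weight of this case is at most $8b\eta$.
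- It isolates a client in $\mathcal T$ under $w^1$. Since $\sum_{k\in\mathcal T}\|\Pi_{w^1,k}\hat G\|^2\le2|\mathcal T|+2\|G_{w^1}-G\|^2$, the expected weight is at most $1/4+2\eta$.
- It isolates the same client under $w^1$ and some other $w^j$. The expected weight is at most $8b\chi$.

For $\eta\le1/(100b)$, we obtain $8b\chi\ge3/4-(8b+3)\eta\ge0.64$.

Next, $\hat\psi_k-\pi_k\hat G=\mathbb E_w\Pi_{w,k}(\hat G_w-\hat G)$. By Jensen's inequality and (4), the squared norms of these differences sum to at most $\eta K$. Hence

$$\lambda\ge\sqrt\chi-\sqrt\eta\ge\frac1{6\sqrt b},$$

and $\epsilon_p\ge\lambda/\sqrt8\ge1/(17\sqrt b)$. ∎

### E.4 Proof of Theorem 7.2

**(a)** Route the inputs through a uniformly random one of the $t$ matchings, and return $\hat S=a\sum_cZ_c$. The tests are independent uniform signs whichever matching is used, so the mechanism is concealing. Its error satisfies

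$$\mathbb E(\hat S-S)^2\le a^2K-2a\cdot aK+K=(1-a^2)K .$$

Edge-disjointness gives each client distinct tests in distinct matchings, so (3) applies.

**(b)** Here $\|G\|=\rho\sqrt K$, and $\epsilon_p>0$. Put $\pi=32\epsilon_p^2/\rho^2\ge4\lambda^2/\rho^2$. Call $(k,\xi)$ *light* if $\pi_k(\xi)\le\pi$, and *heavy* otherwise. Each $\xi$ lies in at most $1/\pi$ heavy pairs. In the identity

$$\rho^2K=\sum_{k,\xi}\hat G(\xi)\hat\psi_k(\xi),$$

Cauchy–Schwarz bounds the heavy contribution by $\rho\lambda K/\sqrt\pi\le\rho^2K/2$.

Let $\nu(\xi)=\hat G(\xi)^2/\|G\|^2$. Let $\nu_{w,k}$ be the $\nu$-probability that $\xi$ isolates $k$ under $w$ and that $(k,\xi)$ is light. Substituting $\hat\psi_k=\mathbb E_w\hat\phi_{w,k}$ in the light contribution and applying Cauchy–Schwarz gives

$$\mathbb E_w\sum_k\sqrt{\nu_{w,k}}\ge\rho\sqrt K/2 .$$

Let $\mathcal T_w=\{k:\nu_{w,k}\ge\rho^2/(16K)\}$. Indices outside $\mathcal T_w$ contribute at most $\rho\sqrt K/4$ to the sum. Those inside contribute at most $\sqrt{|\mathcal T_w|}$, because $\sum_k\nu_{w,k}\le1$. Hence $\mathbb E|\mathcal T_w|\ge\rho^2K/16$.

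Draw $K$ independent frequencies $\xi^1,\dots,\xi^K$ from $\nu$, and use their indices as tests. For each $w$, match client $k$ to the first $j$, if there is one, such that $\xi^j$ isolates $k$ under $w$ and $(k,\xi^j)$ is light. This defines a matching $M_w$.

Each $k\in\mathcal T_w$ is matched with probability at least $1-e^{-\rho^2/16}\ge\rho^2/17$. We can therefore fix the frequencies so that $\mathbb E_w|M_w|\ge\rho^4K/272$.

Join $k$ to $j$ whenever $\xi_k^j=1$. Every client covered by $M_w$ has $w_k=1$, and every test covered by $M_w$ has exactly one neighbor with $w_k=1$. So $M_w$ is induced in this graph. By lightness, each edge belongs to $M_w$ with probability at most $\pi$.

Finally, draw $t=\lceil1/(2\pi)\rceil$ independent copies of $w$, and keep only the edges that occur in exactly one of the resulting matchings. An edge of one matching occurs in another with probability at most $(t-1)\pi\le1/2$. The remaining matchings are edge-disjoint and induced in their union, and their expected average size is at least $\rho^4K/544$. Some outcome attains this value and gives the required graph. ∎
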